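# THE INEXACT MINIMAL ERROR METHOD IS ORDER-OPTIMAL UNDER A SHARP ACCURACY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanke proved in 1995 that the minimal error conjugate gradient method, suitably stopped, solves linear ill-posed problems $Tx=y$ with order-optimal accuracy. His theorem requires all steps to be carried out exactly. Here the $k$th step may be perturbed by arbitrary errors of relative size $h_k$, and no reorthogonalization is used. Let $\|T\|\le1$, let the solution be $(T^*T)^\mu w$ with $\mu>0$ and $\|w\|\le\omega$, and let $\delta\le\omega$ be the noise level. Hanke's bound is shown to persist if $\sum h_k^2(k+1)^{-4\mu}$, extended over the first $O((\omega/\delta)^{1/(2\mu+1)})$ steps, is at most a small multiple of $(\delta/\omega)^2$. In the worst case this condition is also necessary, up to constant factors in the threshold and in the number of terms. For constant $h_k$ the admissible error level changes its order at $\mu=1/4$.

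## 1. Introduction

Large ill-posed problems $Tx=y$ are often regularized by running a conjugate gradient type iteration and stopping it early. These methods are cheap because they use short recurrences. Their analysis, however, rests on the mutual orthogonality of all search directions or residuals. Rounding errors or an approximate evaluation of $T$ can destroy this orthogonality within a few steps, and the classical theorems then no longer apply to the computed iterates.

For conjugate gradients on the normal equation, order-optimal error bounds are due to Nemirovskii [11], who also allows $T$ to be replaced by one fixed nearby operator. For the *minimal error method* (ME) of King [9], Hanke [5, Theorem 5.1] found a stopping rule with

$$\|T^\dagger y-x_{k(\delta)}\|\le C\,\omega^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}\tag{1.1}$$

whenever $T^\dagger y=(T^*T)^\mu w$, $\|w\|\le\omega$, and the data error is at most $\delta$. The theory of conjugate gradient type methods has since been extended to a whole family of iterations [6], to general source conditions [1], and to statistical noise [8]. All of this concerns exact recurrences.

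Perturbed recurrences have been studied in numerical linear algebra. Greenbaum [4] and Paige [14] interpret a perturbed Lanczos process as an exact one in a larger space; see [2, 17] for recent developments. The theory of inexact Krylov methods [16] shows that operator evaluations may become less accurate as the iteration proceeds. For ill-posed problems, Gazzola and Sabaté Landman [3] bound the gap between true and computed residuals, and Li [10] derives a sufficient working precision for LSQR under model assumptions on the singular system. Both use full orthogonalization. These results do not say how large the errors in ME may be before (1.1) is lost.

This question is answered below. Let $\|T\|\le1$, $\mu>0$ and $\delta\le\omega$, and let the recurrences for the residual and the search direction be perturbed in step $k$ by errors of relative size $h_k$. The decisive condition is

$$\sum_{k<K}\frac{h_k^2}{(k+1)^{4\mu}}\lesssim\Big(\frac\delta\omega\Big)^2,\qquad K\asymp\Big(\frac\omega\delta\Big)^{1/(2\mu+1)}.\tag{1.2}$$

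If (1.2) holds with suitable constants, then ME with Hanke's stopping rule does not break down, stops within $K$ steps, and satisfies (1.1). The case $h_k=0$ is Hanke's theorem. For every sequence $\{h_k\}$ that violates (1.2), with other constants, there is a problem on which the method fails. For $h_k=h$ and fixed $\omega$, the largest admissible $h$ is therefore of order $\delta$ if $\mu>1/4$, of order $\delta/\sqrt{\log(1/\delta)}$ if $\mu=1/4$, and of order $\delta^{3/(4\mu+2)}$ if $\mu<1/4$.

The error model is described in Sect. 2. In Sect. 3 the perturbed iteration is embedded into an exact one. The embedding is a version of Paige's [13, 14]; what is added is an estimate of its defect that profits from the smoothness of the solution. The necessity of (1.2) is proved in Sect. 4, and its sufficiency in Sect. 5.

## 2. The inexact minimal error method

Let $T:\mathcal X\to\mathcal Y$ be a bounded linear operator between real Hilbert spaces, scaled so that $\|T\|\le1$. Complex spaces may be regarded as real ones. Let $y\in\mathcal R(T)$ and $x^\dagger=T^\dagger y$, and assume that

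$$\|y-y^\delta\|\le\delta,\qquad x^\dagger=(T^*T)^\mu w,\qquad\|w\|\le\omega,\tag{2.1}$$

where $\mu>0$ and $0<\delta\le\omega$. With

$$\varepsilon=(\delta/\omega)^{1/(2\mu+1)}\in(0,1],$$

the right-hand side of (1.1) is $C\omega\varepsilon^{2\mu}=C\delta/\varepsilon$.

**Algorithm 1** (inexact ME iteration). Put $x_0=0$, $r_0=y^\delta$, $d_{-1}=0$, $\beta_0=0$, and for $k=0,1,\dots$

$$\begin{aligned}
d_k&=T^*r_k+\beta_kd_{k-1}+g_k,&\alpha_k&=\|r_k\|^2/\|d_k\|^2,\\
x_{k+1}&=x_k+\alpha_kd_k,\\
r_{k+1}&=r_k-\alpha_kTd_k+f_k,\qquad&\beta_{k+1}&=\|r_{k+1}\|^2/\|r_k\|^2 .
\end{aligned}$$

The errors $f_k\in\mathcal Y$ and $g_k\in\mathcal X$ may depend on the course of the iteration in any way. It is only assumed that

$$\|g_k\|\le h_k\big(\|r_k\|+\beta_k\|d_{k-1}\|\big),\qquad\|f_k\|\le h_k\big(\|r_k\|+\alpha_k\|d_k\|\big).\tag{2.2}$$

This covers evaluations of $Td_k$ and $T^*r_k$ with errors at most $h_k\|d_k\|$ and $h_k\|r_k\|$. It also covers floating point arithmetic without underflow or overflow. For an $n\times n$ matrix and unit roundoff $\mathbf u$, the standard bounds [7, Chapter 3] give (2.2) with $h_k=O(n^{3/2}\mathbf u)$, the errors in $\alpha_k$ and $\beta_k$ being absorbed into $f_k$ and $g_k$. Errors in the update of $x_k$ do not feed back into the recursion; they are included in Corollary 5.3.

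The stopping rule is that of [5], applied to the computed vectors $r_j$.

**Stopping Rule 2.1.** For fixed $\tau>1$, let $k(\delta)$ be the first index $k$ with

$$\sigma_k:=\sum_{j=0}^k\|r_j\|^{-2}\ge(\tau\delta)^{-2},$$

where $\sigma_k=\infty$ if $r_k=0$. The iteration *breaks down* if $d_k=0$ at an index $k$ with $\sigma_k<(\tau\delta)^{-2}$.

The following abbreviations will be used:

$$\Delta_j=\alpha_jd_j,\qquad\rho_k=\sum_{j<k}\sigma_j\|\Delta_j\|^2,\qquad\eta_K^2=\sum_{k<K}h_k^2,\qquad H_K^2=\sum_{k<K}\frac{h_k^2}{(k+1)^{4\mu}}.$$

Note that $\|\Delta_j\|^2=\alpha_j\|r_j\|^2$.

The two recurrences can be merged into one. On $\mathcal Z=\mathcal Y\oplus\mathcal X$ let $S$ be the selfadjoint operator that acts as $T^*$ on $\mathcal Y$ and as $T$ on $\mathcal X$. Call $N\ge1$ *reached* if the first $N$ terms of the sequence $r_0,d_0,r_1,d_1,\dots$ are nonzero, so that the next term is defined. For indices up to such an $N$ put $c_0=0$, $z_{-1}=0$, and

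$$z_{2j}=\frac{(-1)^jr_j}{\|r_j\|},\quad z_{2j+1}=\frac{(-1)^jd_j}{\|d_j\|},\quad c_{2j+1}=\frac{\|d_j\|}{\|r_j\|},\quad c_{2j+2}=\frac{\|r_{j+1}\|}{\|\Delta_j\|},$$

with $z_N=0$ if $c_N=0$. Since $c_{2j+1}\|\Delta_j\|=\|r_j\|$ and $\beta_j\|d_{j-1}\|=c_{2j}\|r_j\|$, Algorithm 1 and (2.2) give

$$Sz_n=c_{n+1}z_{n+1}+c_nz_{n-1}+\varphi_n,\qquad\|\varphi_n\|\le h_n'(1+c_n),\qquad n<N.\tag{2.3}$$

Here $h'_n=h_{\lfloor n/2\rfloor}$, $\varphi_{2j}=\pm g_j/\|r_j\|$ and $\varphi_{2j+1}=\pm f_j/\|\Delta_j\|$. Consecutive vectors $z_n$ are orthogonal, because they lie in different summands of $\mathcal Z$. No other orthogonality is assumed.

In the rest of this section and in Sect. 3 it is supposed that

$$N\le2K\ \text{ is reached},\qquad\sum_{k<K}h_k\le\frac1{40}.\tag{2.4}$$

The first lemma is Paige's local orthogonality argument [12].

**Lemma 2.2.** *One has $c_n\le2$ for $n\le N$, and hence $\|\varphi_n\|\le3h'_n$ for $n<N$.*

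*Proof.* Let $\vartheta_n=c_nc_{n+1}\langle z_{n+1},z_{n-1}\rangle$, so that $\vartheta_0=0$. Inserting (2.3) into $\langle Sz_n,z_{n-1}\rangle=\langle z_n,Sz_{n-1}\rangle$ yields

$$\vartheta_n=\vartheta_{n-1}+c_n\big(\langle\varphi_{n-1},z_n\rangle-\langle\varphi_n,z_{n-1}\rangle\big).$$

If $n<N$ and $c_0,\dots,c_n\le2$, then $|\vartheta_n|\le12\sum_{i\le n}h'_i\le3/5$. Therefore

$$c_{n+1}^2+c_n^2=\|Sz_n-\varphi_n\|^2-2\vartheta_n\le(1+3/40)^2+6/5<4.\qquad\square$$

Without errors the steps $\Delta_j$ are mutually orthogonal, and

$$V_j:=\sum_{i<j}\frac{\|x_j-x_i\|^2}{\|r_i\|^2}$$

equals $\rho_j$. Like the error identity studied by Strakoš and Tichý [18], this relation survives the loss of orthogonality.

**Lemma 2.3.** *Let $N=2k$ and $\vartheta:=3\eta_K\sqrt{\rho_k}\le1/24$. Then $V_j\le2\rho_j$ for $j\le k$.*

*Proof.* By Lemma 2.2, $\|g_j\|\le3h_j\|r_j\|$ and $\|f_j\|\le3h_j\|\Delta_j\|$. For $j<k$ put

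$$b_j=\sum_{i\le j}\frac{r_i}{\|r_i\|^2},\quad G_j=\sum_{i\le j}\frac{g_i}{\|r_i\|^2},\quad m_j=\sum_{i\le j}\frac{x_j-x_i}{\|r_i\|^2},\quad\nu_j=\langle b_j,r_j\rangle-1 .$$

Summation of the two recurrences gives

$$\Delta_j=\|\Delta_j\|^2(T^*b_j+G_j),\qquad Tm_j=b_j-\sigma_jr_j+\sum_{i<j}\sigma_if_i.\tag{2.5}$$

In particular $\langle T^*b_j+G_j,\Delta_j\rangle=1$, so that $\nu_{j+1}=\langle b_j,r_{j+1}\rangle=\nu_j+\langle G_j,\Delta_j\rangle+\langle b_j,f_j\rangle$. Since $\nu_0=0$, it follows that

$$\nu_j=\sum_{i<j}\Big(\frac{\langle g_i,x_j-x_i\rangle}{\|r_i\|^2}+\langle b_i,f_i\rangle\Big),\qquad\|b_j\|^2=\sum_{i\le j}\frac{1+2\nu_i}{\|r_i\|^2}.$$

Let $j<k$, and assume inductively that $V_j\le2\rho_j$ and that $|\nu_i|\le3\vartheta$ for $i<j$. Then $\|b_i\|^2\le2\sigma_i$ for $i<j$, and the Cauchy–Schwarz inequality shows that

$$|\nu_j|\le3\eta_K\sqrt{V_j}+3\eta_K\sqrt{2\rho_j}\le3\vartheta .$$

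Hence $\big|\|b_j\|^2-\sigma_j\big|\le6\vartheta\sigma_j$. In the same way,

$$\|G_j\|\le3\eta_K\sqrt{\sigma_j},\qquad\|m_j\|\le\sqrt{\sigma_jV_j},\qquad\Big\|\sum_{i<j}\sigma_if_i\Big\|\le\vartheta\sqrt{\sigma_j}.$$

Now (2.5) yields

$$\frac{\langle m_j,\Delta_j\rangle}{\|\Delta_j\|^2}=\|b_j\|^2-\sigma_j(1+\nu_j)+\Big\langle b_j,\sum_{i<j}\sigma_if_i\Big\rangle+\langle m_j,G_j\rangle\le(9+2\sqrt2)\vartheta\sigma_j\le\frac{\sigma_j}2 .$$

Consequently $V_{j+1}=V_j+2\langle m_j,\Delta_j\rangle+\sigma_j\|\Delta_j\|^2\le2\rho_{j+1}$. $\square$

## 3. An embedding result

For $\xi\in\mathcal Z$ define, as in the modified Gram–Schmidt process,

$$\xi^{(0)}=\xi,\qquad a_n=\langle\xi^{(n)},z_n\rangle,\qquad\xi^{(n+1)}=\xi^{(n)}-a_nz_n,$$

and put

$$\Phi\xi=(a_0,\dots,a_{N-1},\xi^{(N)})\in\hat{\mathcal Z}:=\mathbb R^N\oplus\mathcal Z .$$

Let $e_0,\dots,e_{N-1}$ be the standard basis of $\mathbb R^N$, and let $e_N=(0,z_N)$. Since $\|\xi^{(n)}\|^2=a_n^2+\|\xi^{(n+1)}\|^2$, the map $\Phi$ is an isometry, however far the $z_n$ are from being orthogonal (cf. [13]). Moreover,

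$$\hat y:=\Phi y^\delta=\|y^\delta\|e_0,\qquad\|\xi^{(n)}\|=\operatorname{dist}\big(\Phi\xi,\operatorname{span}\{e_0,\dots,e_{n-1}\}\big),\quad n\le N.\tag{3.1}$$

**Theorem 3.1.** *Assume (2.4). There is a selfadjoint operator $\hat S$ on $\hat{\mathcal Z}$ with $\|\hat S\|\le6$ and*

$$\hat Se_n=c_{n+1}e_{n+1}+c_ne_{n-1},\qquad n<N,\tag{3.2}$$

*such that the defect $E=\Phi S-\hat S\Phi$ satisfies $\|E\|\le13\eta_K$ and*

$$\|E\xi\|\le13H_K\Big(\sum_{l\ge0,\ 2^l\le N}2^{4\mu l}\|\xi^{(2^l-1)}\|^2\Big)^{1/2},\qquad\xi\in\mathcal Z.\tag{3.3}$$

*Proof.* Let $J$ be the symmetric tridiagonal $N\times N$ matrix with zero diagonal and off-diagonal entries $c_1,\dots,c_{N-1}$. Define

$$\hat S(a,\zeta)=\big(Ja+c_N\langle\zeta,z_N\rangle e_{N-1},\ \ c_Na_{N-1}z_N+S'\zeta\big),$$

$$S'\zeta=S\zeta-c_N\langle\zeta,z_N\rangle z_{N-1}-c_N\langle\zeta,z_{N-1}\rangle z_N .$$

This operator is selfadjoint and satisfies (3.2). By Lemma 2.2 its diagonal blocks have norm at most 4 and its off-diagonal part has norm at most 2.

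Fix $\xi$, put $a_{-1}=0$, and introduce

$$\chi_n=\langle(S\xi)^{(n)},z_n\rangle-c_{n+1}a_{n+1}-c_na_{n-1},$$

$$v_n=(S\xi)^{(n)}-S(\xi^{(n)})-c_na_{n-1}z_n+c_na_nz_{n-1}.$$

One has $\langle\xi^{(n)},z_{n-1}\rangle=0$ by construction, and $\langle\xi^{(n)},z_{n+1}\rangle=a_{n+1}$ because $z_n\perp z_{n+1}$. The first relation shows that $E\xi=(\chi_0,\dots,\chi_{N-1},v_N)$. With $\gamma_n=\langle\xi^{(n)},\varphi_n\rangle$, the two relations and (2.3) give

$$v_0=0,\qquad\chi_n=\langle v_n,z_n\rangle+\gamma_n,\qquad v_{n+1}=v_n-\chi_nz_n+a_n\varphi_n .$$

This recursion is linear in the inputs $\gamma_n$ and $a_n\varphi_n$, which may therefore be treated separately.

If all $\gamma_n$ vanish, the map $(\chi_0,\dots,\chi_{n-1},v_n)\mapsto(\chi_0,\dots,\chi_n,v_n-\chi_nz_n)$ is isometric. The output then has norm at most $\sum|a_n|\|\varphi_n\|$. If all $a_n\varphi_n$ vanish, then $\|v_{n+1}\|^2+\chi_n^2=\|v_n\|^2+2\chi_n\gamma_n$. The squared norm of the output is then $2\sum\chi_n\gamma_n$, so its norm is at most $2(\sum\gamma_n^2)^{1/2}$. Altogether,

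$$\|E\xi\|\le3\sum_{n<N}h'_n|a_n|+6\Big(\sum_{n<N}h_n'^2\|\xi^{(n)}\|^2\Big)^{1/2}.$$

This implies $\|E\|\le9\sqrt2\,\eta_K\le13\eta_K$.

To obtain (3.3), split both sums into the blocks $I_l=\{n<N:2^l\le n+1<2^{l+1}\}$. Both $\sum_{n\in I_l}a_n^2$ and $\max_{n\in I_l}\|\xi^{(n)}\|^2$ are bounded by $\|\xi^{(2^l-1)}\|^2$. Hence

$$\|E\xi\|\le9\sum_l\Big(\sum_{n\in I_l}h_n'^2\Big)^{1/2}\|\xi^{(2^l-1)}\|.$$

Since $\lfloor n/2\rfloor+1\le2^l$ on $I_l$, one has $\sum_l2^{-4\mu l}\sum_{n\in I_l}h_n'^2\le2H_K^2$. The Cauchy–Schwarz inequality now gives (3.3). $\square$

Theorem 3.1 makes orthogonal polynomials available again. By (3.2), the vectors

$$\hat r_j=(-1)^j\|r_j\|e_{2j},\qquad\hat d_j=(-1)^j\|d_j\|e_{2j+1}$$

satisfy the unperturbed recurrences $\hat d_j=\hat S\hat r_j+\beta_j\hat d_{j-1}$ and $\hat r_{j+1}=\hat r_j-\alpha_j\hat S\hat d_j$ with the *computed* coefficients. Thus $\hat r_j=p_j(\hat S^2)\hat y$ for $2j\le N$, where

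$$p_0=1,\qquad\pi_j=p_j+\beta_j\pi_{j-1},\qquad p_{j+1}=p_j-\alpha_j\lambda\pi_j .$$

Let $\nu$ be the spectral measure of $\hat S^2$ at $\hat y$, and put $[p,q]=\int pq\,d\nu$. The polynomial $p_j$ has degree $j$, satisfies $p_j(0)=1$ and $[p_j,p_j]=\|r_j\|^2$, and is orthogonal to all polynomials of lower degree. On these the form $[\cdot,\cdot]$ is positive definite. Hence $p_j$ has $j$ simple positive zeros.

The recursion gives $\pi_j(0)=\|r_j\|^2\sigma_j$, and therefore $-p_j'(0)=\rho_j$. So $\rho_j$ is the sum of the reciprocal zeros of $p_j$, and

$$1-\rho_j\lambda\le p_j(\lambda)\le1,\qquad0\le\lambda\le1/\rho_j.\tag{3.4}$$

Finally, expansion in $p_0,\dots,p_j$ and the Cauchy–Schwarz inequality show that

$$[p,p]\ge1/\sigma_j\qquad\text{if }\deg p\le j\text{ and }p(0)=1.\tag{3.5}$$

Equality holds for the convex combination $P_j=\sigma_j^{-1}\sum_{i\le j}\|r_i\|^{-2}p_i$, which is to be read as $P_j=p_j$ if $r_j=0$.

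## 4. A counterexample

Hanke's counterexample to the discrepancy principle [5, Sect. 4] has a data component orthogonal to $\mathcal R(T)$. In the following construction the data are exact, and the errors $f_k$ build up such a component gradually.

**Theorem 4.1.** *For $\mu>0$ and $\tau>1$ there are constants $\kappa_1,C_1>0$ with the following property. Let $0<\delta\le\omega$, and let $\{h_k\}$ be a nonnegative sequence with*

$$H_K\ge C_1\delta/\omega\qquad\text{for some integer }1\le K\le\kappa_1/\varepsilon .$$

*Then there exist an operator $T$ on $\mathbb R^{K+1}$ with $\|T\|\le1$, data $y^\delta=y$ satisfying (2.1), and errors $g_k=0$, $\|f_k\|\le h_k\alpha_k\|d_k\|$, for which Algorithm 1 with Stopping Rule 2.1 breaks down at $k=K$. If $h_K>0$, then $g_K$ and $f_K$ can be chosen instead, subject to (2.2), so that $k(\delta)=K+1$ and $\|x^\dagger-x_{k(\delta)}\|$ is arbitrarily large.*

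*Proof.* For $0\le j<K$ put

$$A_j=\frac{h_j}{H_K(j+1)^{4\mu}},\qquad B_j^2=K^{-4\mu-1}+\sum_{i<K,\ 2(i+1)\ge j+1}\frac{A_i^2}{i+1}.$$

The numbers $B_j>0$ are nonincreasing, and

$$\sum_j(j+1)^{4\mu}A_j^2=1,\qquad\sum_j(j+1)^{4\mu}B_j^2\le1+2^{4\mu+1},\qquad\sum_{j<k}\frac{A_j^2}{B_j^2}\le4k.\tag{4.1}$$

For the last inequality, note that on a block $2^l\le j+1<2^{l+1}$ each $B_j^2$ is at least $2^{-l-1}$ times the sum of the $A_i^2$ over that block.

With a factor $\gamma>0$ to be fixed below, let $D_j=\gamma(A_j^2+B_j^2)^{1/2}$ and $R_j=\gamma B_j/2$. Choose orthogonal bases $v_0,\dots,v_{K-1},v_*$ of $\mathcal X$ and $u_0,\dots,u_{K-1},u_*$ of $\mathcal Y$ with $\|v_j\|=D_j$, $\|u_j\|=R_j$ and $\|v_*\|=\|u_*\|=1$. Put $u_K=0$, $R_K=0$, and

$$Tv_j=u_j-u_{j+1},\qquad Tv_*=0,\qquad y=u_0,\qquad x^\dagger=\sum_{j<K}v_j .$$

In the normalized bases $T$ is bidiagonal with entries of modulus at most $1/2$, so $\|T\|\le1$. The vectors $b_j=\sum_{i\le j}u_i/R_i^2$, with $b_{-1}=0$, satisfy

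$$T^*b_j=v_j/D_j^2,\qquad\|b_j\|^2\le\frac{j+1}{R_j^2}\le\frac{4K^{4\mu+2}}{\gamma^2},\qquad0\le j<K.\tag{4.2}$$

*A family of perturbed runs.* Let $0=\theta_0\le\dots\le\theta_K$ with $\theta_K\|b_{K-1}\|^2\le1/2$. For $j\le K$ define

$$\lambda_j=1+\sum_{i<j}\frac{\theta_i}{R_i^2},\quad\zeta_j=\big(\lambda_j\theta_j-\theta_j^2\|b_{j-1}\|^2\big)^{1/2},\quad r_j=\lambda_ju_j-\theta_jb_{j-1}+\zeta_ju_* .$$

Then $1\le\lambda_j\le3/2$, $\zeta_j^2\ge\theta_j/2$, $r_0=y$, and $\|r_j\|^2=\lambda_j(\lambda_jR_j^2+\theta_j)$. For $j<K$ the last expression equals $\lambda_j\lambda_{j+1}R_j^2$.

The recursion $d_j=T^*r_j+\beta_jd_{j-1}$ yields

$$d_j=\lambda_jR_j^2v_j/D_j^2,\quad\Delta_j=\lambda_{j+1}v_j\quad(j<K),\qquad d_K=0 .$$

Indeed, by induction $\beta_jd_{j-1}=(\lambda_jR_j^2+\theta_j)v_{j-1}/D_{j-1}^2$, and by (4.2) this cancels the component of $T^*r_j$ along $v_{j-1}$. Hence the $r_j$ form a run of Algorithm 1 with $g_j=0$ and

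$$f_j=r_{j+1}-r_j+T\Delta_j=-(\theta_{j+1}-\theta_j)b_j+(\zeta_{j+1}-\zeta_j)u_* .$$

The first term has norm at most $\sqrt2\,(\sqrt{\theta_{j+1}}-\sqrt{\theta_j})$. Furthermore,

$$\zeta_{j+1}^2-\zeta_j^2=(\theta_{j+1}-\theta_j)\big(\lambda_{j+1}-(\theta_{j+1}+\theta_j)\|b_j\|^2\big),$$

where the last factor lies in $[0,3/2]$. Thus $|\zeta_{j+1}-\zeta_j|\le\frac3{\sqrt2}(\sqrt{\theta_{j+1}}-\sqrt{\theta_j})$. The two terms of $f_j$ are orthogonal, and so

$$\|f_j\|\le3\big(\sqrt{\theta_{j+1}}-\sqrt{\theta_j}\big).\tag{4.3}$$

*The source condition.* The choice $\theta_j=0$ gives the exact iteration, for which $p_k(T^*T)x^\dagger=x^\dagger-x_k=\sum_{j\ge k}v_j$. By (4.1) and (4.2),

$$\rho_k=\sum_{j<k}\|b_j\|^2D_j^2\le4k\sum_{j<k}\Big(1+\frac{A_j^2}{B_j^2}\Big)\le20k^2 .$$

Let $Q_k$ be the spectral projector of $T^*T$ for $[0,1/(40k^2)]$. On this interval $p_k\ge1/2$ by (3.4). Therefore $\|Q_kx^\dagger\|^2\le4\sum_{j\ge k}D_j^2$ for $1\le k\le K$, and $Q_kx^\dagger=0$ for $k\ge K$. It follows that $x^\dagger=(T^*T)^\mu w$ with

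$$\|w\|^2\le40^{2\mu}\Big(\|x^\dagger\|^2+\sum_{l\ge0}2^{4\mu(l+1)}\|Q_{2^l}x^\dagger\|^2\Big)\le C\sum_j(j+1)^{4\mu}D_j^2\le C_\mu^2\gamma^2,$$

where the constants depend only on $\mu$. Fix $\gamma=\omega/C_\mu$, so that (2.1) holds.

*Choice of the errors.* Let $L_j=\sum_{i<j}h_iD_i$ and $\theta_j=(2\tau\delta L_j/L_K)^2$. By (4.2),

$$\theta_K\|b_{K-1}\|^2\le16\tau^2C_\mu^2(K\varepsilon)^{4\mu+2},$$

which is at most $1/2$ if $\kappa_1$ is small. With $C_1=6\tau C_\mu$ one has $L_K\ge\gamma H_K\ge6\tau\delta$. Then (4.3) gives $\|f_j\|\le h_jD_j\le h_j\|\Delta_j\|$, as required. Finally,

$$\sigma_K\le\|b_{K-1}\|^2+\theta_K^{-1}\le\tfrac38(\tau\delta)^{-2},$$

so $d_K=0$ is a breakdown.

If $h_K>0$, take $g_K=tv_*$ with $0<t\le h_K\|r_K\|$. Then $\Delta_K=\|r_K\|^2v_*/t$, and $f_K=-r_K$ satisfies (2.2). This gives $r_{K+1}=0$ and $\|x_{K+1}-x^\dagger\|\ge\|r_K\|^2/t$, where $t$ is arbitrarily small. $\square$

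## 5. An order-optimal error bound

The main result shows that, up to constants, Theorem 4.1 describes the only obstruction.

**Theorem 5.1.** *For $\mu>0$ and $\tau>1$ there are constants $\kappa,C_0,C>0$ with the following property. Assume $\|T\|\le1$, (2.1) with $0<\delta\le\omega$, and (2.2). Suppose that*

$$\sum_{k<K}\frac{h_k^2}{(k+1)^{4\mu}}\le\kappa^2\Big(\frac\delta\omega\Big)^2\qquad\text{for }K=\big\lceil C_0(\omega/\delta)^{1/(2\mu+1)}\big\rceil.\tag{5.1}$$

*Then Algorithm 1 with Stopping Rule 2.1 does not break down, $k(\delta)\le K$, and*

$$\|x^\dagger-x_{k(\delta)}\|\le C\,\omega^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}.$$

*Moreover, $\|x_j\|\le C\omega$ for all $j\le k(\delta)$.*

The constants are chosen in the following order. Let $m=\lfloor2\mu\rfloor$, $M=m+1$ and $\tau_0=(1+\tau)/2$. Fix $\theta\in(0,1]$ with $2^{M/2}\theta^{2\mu+1}\le(\tau-1)/4$, and put $s_*=\theta\varepsilon$ and $C_0=4(M+1)/\theta$. From now on $C$ denotes constants that depend only on $\mu$ and $\tau$, and not on $\kappa$. The number $\kappa\le1$ will be decreased finitely many times.

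Since $K\varepsilon\le C$, condition (5.1) implies

$$\eta_K\le K^{2\mu}H_K\le C\kappa\varepsilon,\qquad\sum_{k<K}h_k\le\sqrt K\,\eta_K\le C\kappa.\tag{5.2}$$

For small $\kappa$, therefore, (2.4) holds for every reached $N\le2K$.

Put $\psi_s(t)=\min\{1,s/|t|\}$. The proof uses the classical polynomials

$$F_j(t)=\frac{\sin(2j+1)\phi}{(2j+1)\sin\phi}=\frac1{2j+1}\sum_{|l|\le j}\cos2l\phi,\qquad t=6\sin\phi .$$

They are even and have degree $2j$. From the first representation and from $1-\cos2l\phi\le2|l\sin\phi|$ one obtains

$$|F_j(t)|\le\psi_s(t),\qquad|1-F_j(t)|\le|t|/s\qquad\text{for }|t|\le6,\quad s=6/(2j+1).\tag{5.3}$$

The key step is to carry the noise level and the smoothness over to $\hat{\mathcal Z}$. The defect (3.3) is small if Krylov approximation in $\hat{\mathcal Z}$ is good, and this approximation is good if the defect is small. Condition (5.1) allows the two estimates to be combined.

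**Lemma 5.2.** *Under the assumptions of Theorem 5.1, let $\kappa$ be sufficiently small and let $N\le2K$ be reached. Then $\hat x=\Phi x^\dagger$ satisfies*

$$\|\hat y-\hat S\hat x\|\le(1+C\kappa)\delta,\qquad\|\psi_s(\hat S)^M\hat x\|\le2^{M/2}s^{2\mu}\omega+C\kappa\delta/s,\quad0<s\le\varepsilon .$$

*Proof.* For $0\le j\le m$ let $\xi_j$ be obtained by applying the function $t^{-j}|t|^{2\mu}$ of $S$ to $w$, with the value 0 at $t=0$. Then $\xi_0=x^\dagger$, $S\xi_0=y$, $S\xi_j=\xi_{j-1}$ for $j\ge1$, and

$$\|\psi_s(S)^M\xi_j\|\le s^{2\mu-j}\omega,\qquad\|\psi_s(S)\xi_m\|\le s^{2\mu-m}\omega.\tag{5.4}$$

The quantity to be estimated is

$$D(s)=\sum_{j=0}^ms^j\|E\xi_j\|+s^{2\mu}\|E\|\,\omega,\qquad s>0 .$$

It is nondecreasing, while $s^{-2\mu}D(s)$ is nonincreasing.

*Transfer of smoothness.* In the complexified spaces put $R=(I+\mathrm iS/s)^{-1}$ and $\hat R=(I+\mathrm i\hat S/s)^{-1}$. Then

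$$\|ER^l\xi_j\|\le2^{m-j}s^{-j}D(s),\qquad l\ge0,\quad0\le j\le m .$$

For $l=0$ this holds by definition. For $l\ge1$ and $j=m$ it follows from (5.4), since $|1+\mathrm it/s|^{-1}\le\psi_s(t)$. The other cases follow by downward induction on $j$ from $R^l\xi_j=-\mathrm is(R^{l-1}-R^l)\xi_{j+1}$.

Next, $\hat R\Phi-\Phi R=(\mathrm i/s)\hat RER$, and hence

$$\hat R^M\Phi-\Phi R^M=\frac{\mathrm i}s\sum_{l=1}^M\hat R^{M+1-l}ER^l .$$

Because $\psi_s(t)\le\sqrt2\,|1+\mathrm it/s|^{-1}$, this proves

$$\|\psi_s(\hat S)^M\Phi\xi_j\|\le2^{M/2}\|\psi_s(S)^M\xi_j\|+Cs^{-j-1}D(s).\tag{5.5}$$

*Krylov approximation.* Let $0\le n<N$ and $s=1/(n+1)$. Put $p=1-(1-F^M)^M$ with $F=F_{\lfloor n/(2M^2)\rfloor}$. Then $\deg p\le n$, and (5.3) gives

$$|p(t)|\le C\psi_s(t)^M,\qquad|1-p(t)|\le C\min\{1,|t/s|^M\},\qquad|t|\le6 .$$

For $j\le m$ the function $q(t)=(1-p(t))/t^{j+1}$ is thus zero or a polynomial of degree less than $n$. It satisfies $|t^lq(t)|\le Cs^{l-j-1}$ for $0\le l\le j$. Repeated use of $\hat S\Phi=\Phi S-E$ gives $\hat S^{j+1}\Phi\xi_j=\Phi y-\sum_{l\le j}\hat S^lE\xi_l$, and so

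$$\Phi\xi_j-q(\hat S)\hat y=p(\hat S)\Phi\xi_j+q(\hat S)\Phi(y-y^\delta)-\sum_{l\le j}q(\hat S)\hat S^lE\xi_l .$$

By (3.2), $q(\hat S)\hat y\in\operatorname{span}\{e_0,\dots,e_{n-1}\}$. Hence (3.1) and (5.5) yield

$$\|\xi_j^{(n)}\|\le C\|\psi_s(S)^M\xi_j\|+Cs^{-j-1}\big(\delta+D(s)\big).\tag{5.6}$$

*Closing the estimate.* Let $s_0=1/(2K)$, which is comparable to $\varepsilon$. For $2^l\le N$ and $s=2^{-l}\ge s_0$, inequality (5.6) implies

$$s_0^j\,2^{2\mu l}\|\xi_j^{(2^l-1)}\|\le Cs_0^js^{-2\mu}\|\psi_s(S)^M\xi_j\|+C\,\frac{s_0}s\,\frac{\delta+D(s_0)}{s_0^{2\mu+1}} .$$

Take the $\ell^2$ norm with respect to $l$. The sequence $s_0/s$ is geometric and bounded by 1. For $j\ge1$ the first term on the right is at most $C(s_0/s)\omega$, by (5.4). For $j=0$ the spectral theorem and $0<2\mu<M$ give

$$\sum_l2^{4\mu l}\|\psi_{2^{-l}}(S)^Mx^\dagger\|^2\le\omega^2\sup_{t>0}\sum_l\min\big\{(2^lt)^{4\mu},(2^lt)^{4\mu-2M}\big\}\le C\omega^2 .$$

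Insert these bounds into (3.3), and note that $s_0^{2\mu}\|E\|\le13H_K$. The result is

$$D(s_0)\le CH_K\Big(\omega+\frac{\delta+D(s_0)}{s_0^{2\mu+1}}\Big)\le C\kappa\big(\delta+D(s_0)\big).$$

For small $\kappa$ it follows that $D(s_0)\le C\kappa\delta$, and hence $D(s)\le C\kappa\delta$ for all $s\le\varepsilon$. The first assertion now follows from $\hat y-\hat S\hat x=\Phi(y^\delta-y)+Ex^\dagger$, and the second from (5.4) and (5.5). $\square$

*Proof of Theorem 5.1.* If $k(\delta)=0$, then $\|y\|\le(\tau+1)\delta$, and the interpolation inequality $\|x^\dagger\|\le\omega^{1/(2\mu+1)}\|y\|^{2\mu/(2\mu+1)}$ gives the claim. Assume therefore that $\|y^\delta\|>\tau\delta$.

Since $|t|\psi_s(t)\le s$, Lemma 5.2 and the choice of $s_*$ show that

$$\|\psi_{s_*}(\hat S)^{M+1}\hat y\|\le\Big(1+\frac{\tau-1}4+C\kappa\Big)\delta\le\tau_0\delta\tag{5.7}$$

for small $\kappa$ and every reached $N\le2K$. Equivalently, $\int\min\{1,s_*^2/\lambda\}^{M+1}d\nu\le\tau_0^2\delta^2$.

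*Step 1: termination.* Suppose the iteration arrives at an index $j\le K$ with $\sigma_j<(\tau\delta)^{-2}$.

If $j=K$, take $N=2K$. As a polynomial in $\lambda=t^2$, the function $F_{\lceil3/s_*\rceil}^{M+1}$ has degree at most $K$. Then (3.5), (5.3) and (5.7) give $1/\sigma_K\le\tau_0^2\delta^2$, a contradiction.

So $j<K$, and one may take $N=2j+1$. The vector $\hat b=\sum_{i\le j}\hat r_i/\|r_i\|^2$ satisfies $\hat S\hat b=\hat d_j/\|r_j\|^2$. If $d_j=0$, then $\hat S\hat b=0$, and

$$1=\langle\hat b,\hat y\rangle=\langle\hat b,\psi_{s_*}(\hat S)^{M+1}\hat y\rangle\le\sqrt{\sigma_j}\,\tau_0\delta<1 .$$

Hence there is no breakdown, and $1\le k:=k(\delta)\le K$. From now on $N=2k$.

*Step 2: a bound for $\rho_k$.* This step adapts arguments of Nemirovskii [11] and Hanke [5]; for the exponential majorant see also [8]. Let $\lambda_1<\dots<\lambda_k$ be the zeros of $p_k$, and put

$$\ell=\frac{p_k}{1-\lambda/\lambda_1},\qquad\rho'=\sum_{i\ge2}\frac1{\lambda_i}.$$

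By (3.5), $[\ell,\ell]\ge1/\sigma_{k-1}>\tau^2\delta^2$.

If $k\ge2$, let $\ell_2=\ell/(1-\lambda/\lambda_2)$. Then

$$\ell^2=(1-\lambda_1/\lambda_2)\,\ell\ell_2+(\lambda_1/\lambda_2)\,p_k\ell_2,\qquad[p_k,\ell_2]=0 .$$

Moreover, $\ell\ell_2\le0$ for $\lambda\ge\lambda_2$, and $0\le\ell\ell_2\le e^{-\rho'\lambda}$ on $[0,\lambda_2]$. Therefore $\tau^2\delta^2<\int e^{-\rho'\lambda}d\nu$.

Put $\lambda_*=s_*^2/(M+1)$. If $\rho'\ge1/\lambda_*$, then $e^{-\rho'\lambda}\le\min\{1,s_*^2/\lambda\}^{M+1}$, which contradicts (5.7). Thus $\rho'<1/\lambda_*$, and $0\le\ell\le1$ on $[0,\lambda_*]$. Both conclusions are trivial for $k=1$.

From $[p_k,\ell]=0$ one gets $[\ell,\lambda\ell]=\lambda_1[\ell,\ell]$. Splitting the integral at $\lambda_*$ gives

$$[\ell,\ell]\le\nu([0,\lambda_*])+\frac{[\ell,\lambda\ell]}{\lambda_*}\le\Big(\frac{\tau_0^2}{\tau^2}+\frac{\lambda_1}{\lambda_*}\Big)[\ell,\ell].$$

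Hence $\lambda_1\ge(1-\tau_0^2/\tau^2)\lambda_*$, and

$$\rho_k=\rho'+1/\lambda_1\le C\varepsilon^{-2}.\tag{5.8}$$

*Step 3: approximation in $\hat{\mathcal Z}$.* Let $q(t)=(1-P_k(t^2))/t$ and $e=\hat x-q(\hat S)\hat y$. By (3.1) and (3.2), $\|(x^\dagger)^{(2k)}\|\le\|e\|$. The stopping rule gives $\|P_k(\hat S^2)\hat y\|=\sigma_k^{-1/2}\le\tau\delta$, so $\|\hat Se\|\le C\delta$ by Lemma 5.2.

Put $s=\min\{\varepsilon,\rho_k^{-1/2}\}$, which is comparable to $\varepsilon$ by (5.8). The spectral component of $e$ in $|t|>s$ has norm at most $C\delta/s$. For $|t|\le s$, (3.4) shows that $0\le P_k(t^2)\le1$ and $|q(t)|\le1/s$. Since

$$e=P_k(\hat S^2)\hat x-q(\hat S)(\hat y-\hat S\hat x),$$

the remaining component has norm at most $\|\psi_s(\hat S)^M\hat x\|+C\delta/s$. By Lemma 5.2,

$$\|(x^\dagger)^{(2k)}\|\le C\delta/\varepsilon.\tag{5.9}$$

*Step 4: return to $\mathcal X$.* Let $a_n$ be the coefficients of $x^\dagger$ defined in Sect. 3. Those with even index vanish, since $x^\dagger\in\mathcal X$. Write $a_{2i+1}z_{2i+1}=(1-\zeta_i)\Delta_i$ for $i<k$, and put $\zeta_{-1}=0$. By (3.2) and the definition of the $c_n$,

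$$\langle\hat y-\hat S\hat x,e_{2i}\rangle=(-1)^i\|r_i\|(\zeta_i-\zeta_{i-1}),\qquad i<k .$$

Lemma 5.2 therefore gives $\sum_{i<k}\|r_i\|^2(\zeta_i-\zeta_{i-1})^2\le C\delta^2$. For $j\le k$,

$$x_j-x^\dagger=\sum_{i<j}\zeta_i\Delta_i-(x^\dagger)^{(2j)}=\sum_{i<j}(\zeta_i-\zeta_{i-1})(x_j-x_i)-(x^\dagger)^{(2j)} .$$

By (5.2) and (5.8), $\eta_K\sqrt{\rho_k}\le C\kappa$, so Lemma 2.3 applies for small $\kappa$. The Cauchy–Schwarz inequality yields

$$\|x_j-x^\dagger\|\le C\delta\sqrt{V_j}+\|(x^\dagger)^{(2j)}\|\le C\delta/\varepsilon+\|(x^\dagger)^{(2j)}\| .$$

The right-hand side is at most $C\omega$ for every $j\le k$. For $j=k$ it is at most $C\delta/\varepsilon$, by (5.9). $\square$

*Remarks.* (a) Condition (5.1) permits late steps to be much less accurate than early ones. For example, $h_k=h(k+1)^\gamma$ is admissible if $\gamma<2\mu-1/2$ and $h$ is a sufficiently small multiple of $\delta/\omega$.

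(b) The sums $\sigma_k$ need not be computed exactly. Suppose they are known up to a fixed factor $b^2$ with $1\le b<\tau$. Then $\sigma_j<(\tau\delta/b)^{-2}$ before termination, and $\sigma_k^{-1/2}\le b\tau\delta$ at termination. The proof applies with $\tau/b$ in place of $\tau$. The second inequality enters only in Step 3 and in the case $k(\delta)=0$, where it changes a constant.

(c) Theorem 4.1 is a worst-case statement. A particular operator, or errors without a systematic direction, may allow larger $h_k$.

The two theorems are now specialized to a fixed working accuracy. Put

$$h_\mu(t)=\begin{cases}t,&\mu>1/4,\\ t/\sqrt{1+\log(1/t)},&\mu=1/4,\\ t^{3/(4\mu+2)},&0<\mu<1/4.\end{cases}$$

**Corollary 5.3.** *Let $h_k=h$ for all $k$, and let the iterates be accumulated as $\tilde x_0=0$, $\tilde x_{k+1}=\tilde x_k+\Delta_k+t_k$, with $\|t_k\|\le h(\|\tilde x_k\|+\|\Delta_k\|)$. There are positive constants $\kappa_2,C_2$, depending only on $\mu$ and $\tau$, with the following properties.*

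(i) *If (2.1) holds with $\delta\le\omega$ and $h\le\kappa_2h_\mu(\delta/\omega)$, then the iteration terminates without breakdown and $\tilde x_{k(\delta)}$ satisfies (1.1).*

(ii) *If $\delta/\omega$ is sufficiently small and $h\ge C_2h_\mu(\delta/\omega)$, then there is a problem satisfying (2.1) for which the error at the stopping index can be arbitrarily large.*

*Proof.* For $K$ comparable to $1/\varepsilon$, the sum $\sum_{k<K}(k+1)^{-4\mu}$ is comparable to $1$, to $1+\log(\omega/\delta)$, or to $\varepsilon^{4\mu-1}$ in the three cases. So $H_K$ is comparable to $(\delta/\omega)\,h/h_\mu(\delta/\omega)$. Theorem 4.1 gives (ii), and Theorem 5.1 gives (i) for $x_{k(\delta)}$.

Since $\|x_j\|\le C\omega$ up to the stopping index,

$$\|\tilde x_{j+1}-x_{j+1}\|\le(1+h)\|\tilde x_j-x_j\|+Ch\omega .$$

As $Kh\le C\varepsilon^{2\mu}$, it follows that $\|\tilde x_{k(\delta)}-x_{k(\delta)}\|\le C\omega\varepsilon^{2\mu}$. $\square$

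An approximation argument in the manner of Plato [15] finally gives convergence without any source condition.

**Corollary 5.4.** *In the setting of Corollary 5.3, let $y\in\mathcal R(T)$ be arbitrary, $\|y-y^\delta\|\le\delta$, and $h=O(\delta^{3/2})$. Then the iteration terminates without breakdown for all small $\delta$, and $\tilde x_{k(\delta)}\to T^\dagger y$ as $\delta\to0$.*

*Proof.* If $x^\dagger=0$, then $k(\delta)=0$. Otherwise fix $\gamma>0$, and obtain $x'$ from $x^\dagger$ by removing its spectral component for $T^*T$ in $[0,(\delta/\gamma)^2]$. As $\delta\to0$, one has $x'\to x^\dagger$ and $\|T(x^\dagger-x')\|=o(\delta)$.

For small $\delta$, therefore, $y^\delta$ approximates $Tx'$ with noise level $\tau_0\delta$, and the stopping rule is Rule 2.1 for this noise level with parameter $\tau/\tau_0>1$. The element $x'$ satisfies the source condition with $\mu=1/8$ and $\omega=(\gamma/\delta)^{1/4}\|x^\dagger\|$. The tolerance in Corollary 5.3(i) is then a fixed multiple of $\gamma^{-3/10}\delta^{3/2}$, which exceeds $h$ if $\gamma$ is small. Hence

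$$\limsup_{\delta\to0}\|\tilde x_{k(\delta)}-x^\dagger\|\le C\|x^\dagger\|^{4/5}\gamma^{1/5}$$

for all sufficiently small $\gamma$, and the assertion follows. $\square$
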